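# A Completeness Theorem for Randomized Expander Routing: Comparison-Based MST, Shortcuts, and Short Cycles

Claude

*Autonomous unpublished manuscript*

## Abstract

In expander routing, every vertex $v$ of a high-conductance network sends and receives up to $\deg(v)$ tokens. For constant conductance, the best known CONGEST algorithm takes $2^{O(\sqrt{\log n})}$ rounds (Ghaffari and Li, DISC 2018), and the best known minimum spanning tree (MST) algorithm inherits this bound. Chang, Huang, and Su (PODC 2024) proved that routing is equivalent to sorting, and asked which other fundamental problems are equivalent to it.

We prove that the randomized complexities of seven problems are polynomially related, up to polylogarithmic factors. They are routing, sorting, MST, part-wise minimum, low-congestion shortcuts, and approximate cycle packing on expanders, and short cycle decomposition on arbitrary graphs. For the first four we consider *comparison-based* algorithms, which copy and compare tokens, keys, and weights but do not encode them. For the last three, algorithms are unrestricted, and complexity measures both rounds and output quality. In particular, a polylogarithmic-round comparison-based MST algorithm for bounded-degree expanders would give $\phi^{-2}\operatorname{polylog}(n)$-round routing on every graph of conductance $\phi$.

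All seven problems are also equivalent to an average-case problem in which the network plays no role: finding many disjoint cycles in a random cubic graph, on a parallel machine with free local computation. Consequently, a superpolylogarithmic lower bound for routing or MST on constant-conductance networks would imply a superlinear size lower bound for circuits of polylogarithmic depth. The same reductions show that short cycle decomposition has a randomized near-linear-time algorithm if and only if finding routing paths in expanders has one, both with polylogarithmic quality.

## 1 Introduction

In the CONGEST model, the network is a graph $G=(V,E)$ with $n$ vertices and $m$ edges. The vertices have distinct $O(\log n)$-bit identifiers and do not know the topology. They work in synchronous rounds, and in one round $O(\log n)$ bits can cross each edge in each direction. Local computation is free. A *$\phi$-expander* is a graph of conductance at least $\phi$.

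Ghaffari, Kuhn, and Su [GKS17] introduced *expander routing*: deliver a set of tokens, given that each vertex $v$ sends and receives at most $\deg(v)$ of them. Their purpose was to compute an MST. Ghaffari and Li [GL18] improved the bounds for both problems to $\operatorname{poly}(\phi^{-1})\cdot 2^{O(\sqrt{\log n})}$ rounds. Deterministic algorithms followed [CS20, CHS24], but the randomized bound has not been improved; see [HP26] for a recent account.

A bounded-degree expander has logarithmic diameter, and good routing paths always exist in it. The difficulty is to find them. One might hope that graph problems avoid this difficulty, since an MST instance never asks a specified vertex to talk to a specified distant vertex.

Chang, Huang, and Su [CHS24] observed that routing is essentially the only nontrivial tool available on expanders. They proved it equivalent to sorting, and proposed looking for a broad class of equivalent problems, in analogy with P-SLOCAL-completeness [GKM17]. We give such a class for randomized algorithms.

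### 1.1 Our Contribution

An algorithm has *complexity* $r$ if it takes at most $r$ rounds and solves its problem with probability at least $2/3$. In Problems 5–7, the same $r$ also bounds the quality of the output.

1. **Routing.** Solve the expander routing problem.
2. **Sorting.** Each vertex holds a key. The vertex with the $i$-th smallest identifier outputs the $i$-th smallest key.
3. **MST.** Given distinct edge weights, each vertex learns its incident MST edges.
4. **Part-wise minimum.** The vertices are partitioned into connected parts $S_1,S_2,\dots$, and each knows the name of its part. Each vertex holds a value and outputs the smallest value in its part.
5. **Shortcuts** [GH16]. Given such a partition, find subgraphs $F_i$ such that each $G[S_i]\cup F_i$ has diameter at most $r$ and each edge is in at most $r$ of the $F_i$.
6. **Cycle packing.** Find at least a $1/r$ fraction of the maximum number of edge-disjoint cycles.
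7. **Short cycle decomposition** [CGP+18]. In an arbitrary, possibly disconnected graph, find edge-disjoint cycles of length at most $r$ that cover all but at most $rn$ edges.

In Problems 5–7, the endpoints of each edge learn the names of the subgraphs or cycles containing it.

**For Problems 1–4, complexity refers to comparison-based algorithms.** These treat tokens, keys, weights, and values as indivisible items that can be copied and compared. They may use identifiers, randomness, and control messages in any way. The routing and MST algorithms cited above are of this kind. For Problems 5–7 there is no restriction.

The link between the problems is the following task. An *ideal PRAM* is a PRAM whose processors have free local computation. On an $N$-vertex input it has *cost* $W$ if it uses at most $NW$ processors, $NW$ memory cells, and $W$ steps.

**Definition 1.1.** A *cycle packer* with ratio $t(N)$ and cost $W(N)$ is a randomized ideal PRAM algorithm of cost $W(N)$ with the following guarantee for all large even $N$. Given a uniformly random labeled cubic graph on $N$ vertices, it outputs at least $N/t(N)$ edge-disjoint cycles with probability at least $1/t(N)$.

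Call a nondecreasing function $T$ *admissible* if $\log n\le T(n)\le n^{o(1)}$ and $T(n^2)\le T(n)^{O(1)}$ for large $n$. Examples are $\log n$ and $2^{\log^{\alpha}n}$ for $0<\alpha<1$. Let $\mathcal E$ be the class of graphs with maximum degree at most $6$ and conductance at least $1/90$.

**Theorem 1.2.** *Let $T$ be admissible. The following are equivalent for randomized algorithms, where algorithms for Problems 1–4 are comparison-based.*

- *(a) At least one of Problems 1–6 has complexity $T^{O(1)}$ on $\mathcal E$, or Problem 7 has complexity $T^{O(1)}$.*
- *(b) All of Problems 1–6 have complexity $\operatorname{poly}(\phi^{-1})\cdot T^{O(1)}$ on all $\phi$-expanders, and Problem 7 has complexity $T^{O(1)}$ with at most $4n$ uncovered edges. These algorithms succeed with high probability.*
- *(c) There is a cycle packer with ratio and cost $T^{O(1)}$.*

The main step is from (c) to (b). It separates preprocessing from queries, as in [CHS24].

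**Theorem 1.3.** *Suppose there is a cycle packer with nondecreasing ratio $t(N)=N^{o(1)}$ and nondecreasing cost $W(N)=N^{O(1)}$. Put $t=t(n^3)$ and $W=W(n^3)$. Every $\phi$-expander with at most $n$ vertices can be preprocessed, with high probability, in $\tilde O(\phi^{-2}t^6W^2)$ rounds. Afterwards, every routing instance can be solved deterministically in $\tilde O(\phi^{-2}t^3)$ rounds, forwarding the tokens unchanged.*

For comparison-based algorithms, the reduction from MST to routing in [GKS17] can therefore be reversed.

**Corollary 1.4.** *On $\mathcal E$, MST has a randomized comparison-based algorithm with $\operatorname{polylog}(n)$ rounds if and only if routing has one. The same holds for $2^{o(\sqrt{\log n})}$ rounds.*

*Proof.* For the first claim, take $T=\log n$ in Theorem 1.2. For the second, bound both the running time and $\log n$ by $2^{\varepsilon(n)\sqrt{\log n}}$, where $\varepsilon$ decreases to $0$. Let $T(n)$ be the maximum of this expression over arguments up to $n$. Then $T(n^2)\le T(n)^{\sqrt2}$ and $T^{O(1)}=2^{o(\sqrt{\log n})}$. ∎

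Theorem 1.3 also gives a barrier to proving lower bounds.

**Corollary 1.5.** *Suppose that routing or MST on $\mathcal E$ has no randomized $\operatorname{polylog}(n)$-round algorithm, or just no comparison-based one. Then an explicit polynomial-time function with $b$ input bits and $O(b)$ output bits has no Boolean circuits of size $b\operatorname{polylog}(b)$ and depth $\operatorname{polylog}(b)$.*

*Proof.* The function maps a cubic graph, encoded in $b=\Theta(N\log N)$ bits, to the greedy packing of $\Omega(N/\log N)$ cycles from Fact 2.4. With one processor per gate, such circuits would form a cycle packer with polylogarithmic ratio and cost. Apply Theorem 1.2. ∎

To our knowledge, such a lower bound is open even for linear size and logarithmic depth [Val77].

Finally, the reductions apply to sequential algorithms. Short cycle decompositions can be computed in $m^{1+o(1)}$ time [CGP+18, LSY19, PY19b], but we know of no near-linear-time algorithm.

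**Theorem 1.6.** *The following are equivalent for randomized sequential algorithms.*

- *(i) In $\tilde O(N)$ time, one can find $N/\operatorname{polylog}(N)$ edge-disjoint cycles in a random cubic graph, with probability at least $1/\operatorname{polylog}(N)$.*
- *(ii) In $\tilde O(n)$ time, one can find paths of polylogarithmic length and congestion for any routing instance on $\mathcal E$.*
- *(iii) In $\tilde O(m+n)$ time, one can cover all but $\tilde O(n)$ edges of any graph by edge-disjoint cycles of polylogarithmic length.*

*Unless all three hold, none of Problems 1–6 has polylogarithmic complexity on $\mathcal E$ with polylogarithmic computation per vertex. As before, algorithms for Problems 1–4 are comparison-based.*

These results do not improve the $2^{O(\sqrt{\log n})}$ bound itself. They leave open whether the equivalence holds for deterministic algorithms, or for algorithms that encode tokens and weights.

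### 1.2 Previous Results and Key Challenges

Earlier reductions mostly use routing to solve other problems. It gives MST [GKS17] and PRAM simulation [GL18], and it underlies the shortcut constructions of [HWZ21, HRG22]. Chu et al. [CGP+18] note that routing yields cycles. The only converse we know is the one for sorting [CHS24].

Haeupler, Wajc, and Zuzic [HWZ21] prove that the quality of the best shortcuts is a lower bound for MST. That quality is polylogarithmic on $\mathcal E$, so their bound does not capture the cost of finding the shortcuts. Circuit barriers are known for the congested clique [DKO14] and for polynomial CONGEST lower bounds [EFF+19]. The latter simulates circuits by expander routing, so it cannot be applied to routing itself.

**Challenge I – No Destinations.** A sorting algorithm can be steered by writing destinations into the keys. An MST algorithm only has to connect vertices that are already joined by a path in its input. A cycle packer may return any cycles it likes. We must make such algorithms connect pairs of our choosing.

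**Challenge II – Circularity.** We will run the given algorithm on a virtual graph in which some edges have no known path in $G$. Simulating those edges is itself a routing problem. Routing them recursively would multiply the simulation overheads across levels, which is what causes the superpolylogarithmic factors in [GKS17, GL18, CHS24].

### 1.3 Our Approach

**Fast Algorithms Reveal Cycles.** We choose weights so that an $r$-round MST algorithm must compare the weights at the two ends of many walks of length $2r+1$. Two such weights meet after traveling at most $r$ steps each. They must have taken a different route, and the two routes enclose a cycle. Bandwidth limits how much these cycles overlap. Simulating the algorithm on a PRAM therefore gives a cycle packer.

**Planting the Demands.** Start two random walks and regard their endpoints as a virtual edge. If both walks start at the same vertex, we know a path for this edge. If they start at vertices $a$ and $b$ that we want to connect, we call the edge *planted*. After mixing, the endpoints do not reveal which case occurred. So the packer often returns a short cycle with exactly one planted edge. The rest of that cycle, together with the two walks, connects $a$ to $b$.

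**Bootstrapping.** We embed hypercubes of dimension $0,1,2,\dots$ into $G$. The hypercube of dimension $j-1$ runs the packer that finds the paths for dimension $j$. These new paths consist only of fresh random walks in $G$ and paths in one BFS tree. They contain no paths of the previous hypercube, so their quality does not deteriorate with $j$.

**Sources of the Ideas.** Embedding random graphs by random walks comes from [GKS17], and edges without an embedding are used in cut-matching games [CGL+20]. Hiding a challenge among identically distributed samples is standard in cryptographic reductions, such as [Cor00]. Computing each scale of a structure with the help of the previous one appears in shortest-path algorithms [RGH+22]. The argument that items adjacent in rank must be compared is classical. Section 3.3 adapts the contraction of tree pieces used in [PY19a, LSY19].

## 2 Preliminaries

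Graphs are simple unless called multigraphs. Logarithms are binary, and $\tilde O$ hides polylogarithmic factors. Algorithms may depend on $n$ and $\phi$. We assume $\phi\ge n^{-2}$, since every connected graph has at least this conductance. "With high probability" means with probability $1-n^{-c}$ for any desired constant $c$.

**Conductance.** Let $\delta(S)$ be the set of edges leaving $S$, and let $\operatorname{vol}(S)$ be the sum of the degrees in $S$. The conductance of $G$ is the minimum of $|\delta(S)|/\min(\operatorname{vol}(S),\operatorname{vol}(V\setminus S))$ over nontrivial cuts.

**Fact 2.1** ([JS89]). *There is $\tau=O(\phi^{-2}\log n)$ such that every $\phi$-expander with at most $n$ vertices has diameter at most $\tau$. Moreover, a lazy random walk of $\tau$ steps from any vertex ends within total variation distance $n^{-10}$ of the distribution $v\mapsto\deg(v)/2m$.*

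**Fact 2.2** ([CS20, Theorem 1.5]). *In $\operatorname{polylog}(n)$ rounds, with high probability, one can remove at most a quarter of the edges of any graph so that every remaining component has conductance $1/\operatorname{polylog}(n)$. Sequentially, this takes $\tilde O(m+n)$ time* [SW19].

**Cubic Graphs.** In the *configuration model*, $3N$ points are grouped into $N$ triples and paired by a uniformly random perfect matching. Contracting the triples gives a cubic multigraph.

**Fact 2.3** ([Bol80, Bol88]). *This multigraph is simple with probability $e^{-2}+o(1)$. Conditioned on being simple, it is a uniformly random labeled cubic graph. With probability $1-o(1)$, a uniformly random cubic graph satisfies $|\delta(S)|\ge|S|/6$ for all $S$ with $|S|\le N/2$.*

**Fact 2.4.** *Repeatedly removing a shortest cycle from a cubic graph yields $\Omega(N/\log N)$ edge-disjoint cycles.*

Indeed, while at least $5N/4$ edges remain, there is a cycle of length $O(\log N)$ [AHL02].

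**Comparison-Based Algorithms.** The contents of tokens, keys, weights, and values are *items*. Both endpoints of an edge initially hold its weight. Everything else consists of *ordinary bits*, including identifiers, destinations, and random bits. A message carries $O(1)$ items and $O(\log n)$ ordinary bits. A vertex may store, copy, send, and output items. It may also compare two items that it holds, and the outcome is recorded in ordinary bits. All its decisions, and all ordinary bits it produces, depend only on its ordinary bits.

**Traces.** Suppose a vertex holds an item during an $r$-round execution. Go to the neighbor from which it first received the item, and repeat. The arrival times decrease, so within $r$ steps we reach a vertex that held the item initially. This walk is a *trace* of the item. Each edge lies on traces of only $O(r)$ different items.

**Parallel Computation.** In one step, a processor of an ideal PRAM performs any randomized computation on its private memory, and then reads or writes one shared cell. Cells have logarithmically many bits. Concurrent access is allowed, and the processor with the smallest index wins a write conflict.

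We use standard PRAM algorithms for sorting, prefix sums, list ranking, tree computations, connectivity, and MST [JaJ92], and for maximal independent set [Lub86]. They take polylogarithmically many steps with near-linearly many processors and cells. The sorting and MST algorithms only copy and compare keys and weights.

**Fact 2.5** (sorting-based simulation; see [Lei92, Chapter 3]). *Suppose each node of a $q$-node hypercube holds $L$ processors and $L$ cells, and can send one word to each neighbor per round. Then one PRAM step can be simulated deterministically in $L\operatorname{polylog}(2Lq)$ rounds. Cell contents are only copied and forwarded.*

**Three Elementary Lemmas.** A walk is *non-backtracking* if it never immediately reverses an edge.

**Lemma 2.6.** *If $P$ is a non-backtracking walk and $Q$ is a strictly shorter walk with the same endpoints, then $P\cup Q$ contains a cycle. In particular, a nonempty closed non-backtracking walk contains a cycle.*

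*Proof.* In a forest, a non-backtracking walk is the unique shortest walk between its endpoints. ∎

**Lemma 2.7.** *Suppose we are given $k\le n^{O(1)}$ subgraphs, each containing a cycle and having at most $s$ edges. Suppose every edge is in at most $c$ of them. Then a PRAM can find at least $k/(sc)$ edge-disjoint cycles of length at most $s$, with high probability. It uses $\operatorname{poly}(s,c,\log n)$ steps, and this many processors and cells per subgraph.*

*Proof.* Join two subgraphs if they share an edge. This conflict graph can be built by sorting, and its degrees are less than $sc$. A maximal independent set has at least $k/(sc)$ members. Take one cycle from each. ∎

**Lemma 2.8.** *Let the vertices of a rooted tree own consecutive blocks of slots, in preorder, and partition the slots into intervals. Call a tree path internal to an interval if both of its endpoints own slots in that interval. Then each tree edge lies on internal paths of at most two intervals.*

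*Proof.* The slots owned by the subtree below the edge form one block. If an internal path uses the edge, its interval has slots both inside and outside this block. So the interval straddles one of the block's two ends. ∎

## 3 Obtaining a Cycle Packer

This section proves that (a) implies (c) in Theorem 1.2.

**Theorem 3.1.** *Let $r(n)=n^{o(1)}$ be nondecreasing. Suppose one of Problems 1–6 has complexity $r(n)$ on $\mathcal E$, or Problem 7 has complexity $r(n)$. Then there is a cycle packer with ratio and cost $\operatorname{poly}(r(4N),\log N)$.*

Let $H$ be the random cubic graph. Write $r=r(4N)$, and assume that $r\ge2$ is an integer. By Fact 2.3, we may assume that $|\delta(S)|\ge|S|/6$ whenever $|S|\le N/2$. For every such $H$, we find $N/\operatorname{poly}(r,\log N)$ edge-disjoint cycles with constant probability. On other inputs the packer stops at its step bound.

### 3.1 The Test Network

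A *dart* is an ordered pair $(u,v)$ with $uv\in E(H)$, and its *tail* is $u$. Fix a cyclic order on the neighbors of each vertex. Define $\pi(u,v)=(v,w)$, where $w$ follows $u$ in the order at $v$. Then $\pi$ permutes the $3N$ darts, and its orbits have length at least $3$. The tails along an orbit form a non-backtracking closed walk in $H$.

The network $H^+$ has one vertex for each vertex of $H$ and one for each dart, so it has $4N$ vertices. It has three kinds of edges:

- *core edges*, which are the edges of $H$;
- a *spoke* from each dart to its tail;
- a *rim edge* from each dart $a$ to $\pi(a)$.

**Lemma 3.2.** *Both $H$ and $H^+$ belong to $\mathcal E$.*

*Proof.* The graph $H$ has conductance at least $1/18$. The degrees in $H^+$ are $6$ and $3$. Given a cut of $H^+$, choose the side $S$ for which $S_0=S\cap V(H)$ has size at most $N/2$. Let $s$ be the number of darts in $S$ whose tails are outside $S_0$. Then
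$$|\delta(S)|\ge |S_0|/6+s,\qquad \operatorname{vol}(S)\le 6|S_0|+3(3|S_0|+s)\le 90\,|\delta(S)|.\qquad∎$$

Mapping every dart to its tail *projects* a walk in $H^+$ to a walk in $H$ that is no longer. Each edge of $H$ is the image of three edges of $H^+$.

Put $\ell=2r+1$, and compute the orbits of $\pi$ by list ranking. Suppose first that orbits of length at most $\ell$ contain half of the darts. There are $\Omega(N/\ell)$ such orbits. Their projections contain cycles by Lemma 2.6, and each edge of $H$ is in at most two of them. Lemma 2.7 then gives $\Omega(N/r^2)$ edge-disjoint cycles, and we are done.

Otherwise, cut the longer orbits into disjoint *segments* $a,\pi(a),\dots,\pi^\ell(a)$, discarding less than half of each orbit. This gives $k=\Omega(N/r)$ segments. Each projects to a non-backtracking walk of length $\ell$. A *detour* for a segment is a walk in $H$ of length at most $2r$ between the ends of this projection.

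**Lemma 3.3.** *Given detours for $\Omega(k)$ segments, with each edge of $H$ on $O(r)$ of them, a PRAM can find $\Omega(N/r^3)$ edge-disjoint cycles at cost $\operatorname{poly}(r,\log N)$, with high probability.*

*Proof.* By Lemma 2.6, the union of a projected segment and its detour contains a cycle. Each edge is in at most two projected segments. Apply Lemma 2.7 with $s,c=O(r)$. ∎

### 3.2 Finding Detours

The PRAM simulates the given algorithm on $H^+$, with one processor per vertex. It labels the items by their origins, without showing these labels to the algorithm. It also records each first arrival of an item in shared memory. Both the simulation and the recovery of one trace per item have cost $\operatorname{poly}(r,\log N)$.

**MST.** The *critical pair* of a segment consists of the spokes at its first and last darts. Assign distinct weights in the following increasing order:

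1. all core edges;
2. the $\ell$ rim edges joining consecutive darts of each segment;
3. the first critical pair, then the second, and so on, with the order within each pair set by an independent fair bit;
4. all remaining edges.

After Kruskal's algorithm processes the first two groups, $V(H)$ is one component and each segment is another. Hence the MST contains exactly the lighter edge of each critical pair.

We claim that the two weights of pair $i$ are compared with each other with probability at least $1/3$. Fix the algorithm's coins and all fair bits except the $i$-th. The two weights are adjacent in rank, so swapping them affects no other comparison. Suppose they are not compared with each other for one value of bit $i$. By induction on the execution, all ordinary bits are then the same for both values of bit $i$. The outputs agree although the two MSTs differ, so at least one output is wrong. Therefore
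$$\tfrac13\ \ge\ \Pr[\text{error}]\ \ge\ \tfrac12\Pr[\text{pair $i$ is not compared}],$$
which proves the claim.

The number of compared pairs is at most $k$ and has expectation at least $k/3$. So it is at least $k/6$ with probability at least $1/5$. For each compared pair, select one vertex holding both weights, using a concurrent write. Join the two traces from this vertex and project them to $H$. Both endpoints of a spoke project to the same vertex, so the result is a detour. Each item is used for at most one detour, so each edge lies on $O(r)$ detours.

**Routing, Sorting, and Part-wise Minimum.** We force an item to travel from the first dart of each segment to its last dart.

- For routing, address one token this way.
- For sorting, give each vertex its identifier as its key, and then swap the keys at the two ends of each segment.
- For part-wise minimum, use the segments as parts and make all other vertices singleton parts. Use distinct values, with the smallest value of each segment at its first dart.

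If the algorithm succeeds, the projected traces of these items are detours for all segments. Each edge lies on $O(r)$ of them.

**Shortcuts.** Use the same parts. Each graph $H^+[S_i]\cup F_i$ contains a path of length at most $r$ between the ends of its segment. Each edge is in at most $r+1$ of these graphs. Simultaneous breadth-first searches therefore find the paths at cost $\operatorname{poly}(r,\log N)$. Their projections are detours, with each edge on $O(r)$ of them.

In all five cases, Lemma 3.3 gives the packer.

### 3.3 The Two Cycle Problems

**Cycle Packing.** Simulate the algorithm on $H$. By Fact 2.4, it returns $\Omega(N/(r\log N))$ cycles with probability at least $2/3$.

**Short Cycle Decomposition.** The algorithm could leave every edge of a cubic graph uncovered, so we first raise the average degree. Compute a BFS tree of $H$, which has depth $O(\log N)$. Split its preorder into groups of $8r$ vertices, the last possibly smaller. For large $N$ there are at most $N/(4r)$ groups. Delete the tree edges and identify the vertices of each group. The resulting multigraph has more than $N/2$ edges and maximum degree at most $24r$.

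Remove loops as cycles of length one, and remove pairs of parallel edges as cycles of length two. Simulate the decomposition algorithm on the remaining simple graph. If it succeeds, at most $N/4$ edges stay uncovered. Altogether we obtain at least $N/(4r)$ edge-disjoint cycles of length at most $r$ in the multigraph.

Lift each cycle to a closed walk in $H$ by inserting a tree path at every group it visits. This walk traverses each of its non-tree edges exactly once, so it contains a cycle. It has $O(r\log N)$ edges. By Lemma 2.8, with one slot per vertex, each tree edge serves at most two groups. Each group is visited by $O(r)$ cycles. Lemma 2.7 thus gives $\Omega(N/(r^3\log N))$ edge-disjoint cycles in $H$.

This proves Theorem 3.1. ∎

## 4 Core Tools: Terminals and Hops

In Sections 4 and 5, $G$ is a $\phi$-expander with $m\ge1$ edges and at most $n$ vertices. Since $n$ is only an upper bound, we may assume that it is large. Let $\tau$ be as in Fact 2.1.

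### 4.1 Terminals

Build a BFS tree of $G$, and let $J$ satisfy $2m\le2^J<4m$. Create $2m\cdot2^J$ numbered *slots*, and give each vertex $v$ a block of $\deg(v)2^J$ consecutive slots, in preorder. In $O(\tau)$ rounds, each vertex learns its own block and the blocks of its children's subtrees. It can then forward a message along the tree toward the owner of any slot.

For each *level* $j\in\{0,\dots,J\}$, divide the slots into $2^j$ equal intervals. Each interval defines a *terminal*, and the terminals are numbered $0,\dots,2^j-1$ in order. A terminal is simulated by its *host*, the owner of its first slot.

**Property 4.1.**

1. Tree paths internal to an interval have length at most $2\tau$. At each level, every edge lies on such paths for at most two intervals.
2. For $j\ge1$, all level-$j$ terminals $x$ can simultaneously exchange $L$ words with the level-$(j-1)$ terminals $\lfloor x/2\rfloor$ in $O(\tau L)$ rounds.
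3. At level $J$, each vertex $v$ hosts at least $\deg(v)$ consecutive terminals.

*Proof.* The first item follows from Lemma 2.8. The second follows from the first, because the interval of $x$ lies inside that of $\lfloor x/2\rfloor$. For the third, intervals at level $J$ have $2m$ slots, and $v$ owns at least $2m\deg(v)$ consecutive slots. ∎

### 4.2 Hops

Fix a level with $q=2^j$ terminals. A *hop* from terminal $x$ is a random route with three stages.

1. Choose a uniform slot in the interval of $x$. Follow the tree from the host of $x$ to the owner of that slot.
2. Take $\tau$ steps of the lazy random walk in $G$.
3. Choose a uniform slot of the vertex reached. Let $y$ be the terminal whose interval contains it, and follow the tree to the host of $y$.

We call $y$ the *end* of the hop. Pad each tree stage with idle steps to length $2\tau$, so that a hop has exactly $5\tau$ steps. A family of hops has *width* at most $w$ if, for every edge and every $i$, at most $w$ hops cross that edge in their $i$-th step.

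By allotting $w$ rounds to each step, we can execute such a family in $O(\tau w)$ rounds. Hops are numbered, and the vertices remember their steps. Afterwards, one word can be sent forward along every hop, or backward along every hop, deterministically in $O(\tau w)$ rounds.

**Lemma 4.2.** *Fix the starting terminals of a family of independent hops.*

1. *Their ends are independent, and each is within total variation distance $n^{-10}$ of uniform.*
2. *Suppose at most $L$ hops start at each terminal, where $L\ge\log^2 n$. With probability $1-n^{-\omega(1)}$, the width is at most $4L$ and at most $2L$ hops end at each terminal.*

*Proof.* If a vertex is drawn from the stationary distribution, a uniform slot of that vertex is uniform among all slots. The intervals have equal size, so the first claim follows from Fact 2.1.

For the second claim, add hops until exactly $L$ start at each terminal. Averaged over the $Lq$ hops, the vertex reached after stage 1 has exactly the stationary distribution. This stays true throughout stage 2. Hence the expected number of hops crossing a given edge at a given step of stage 2 is $Lq/(2m)<2L$. The expected number ending at a given terminal is $L$.

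By Chernoff bounds, these counts exceed $4L$ and $2L$, respectively, with probability $e^{-\Omega(L)}$. Take a union bound over the $n^{O(1)}$ counts. By Property 4.1(1), each edge then carries at most $2L$ hops in stage 1 and at most $4L$ in stage 3. ∎

## 5 Routing Using a Cycle Packer

We now prove Theorem 1.3. Set
$$K=2\lceil100\,t^2\log^2n\rceil,\qquad p=\frac1{4t}.$$
Since $t=n^{o(1)}$, we have $K\le n/2$. Also $2^J<2n^2$, so $J\le3\log n$.

Call level $j$ *wired* if its terminals can deterministically simulate one round of the $j$-dimensional hypercube in $R$ rounds of $G$. Here $R=C\tau tK$ for a sufficiently large absolute constant $C$. Level $0$ is trivially wired.

### 5.1 Wiring the Next Level

Suppose level $j-1$ is wired. By Fact 2.5, it can simulate an ideal PRAM. By Property 4.1(2), this PRAM can exchange data with the level-$j$ terminals. Put $q=2^j$ and $N=Kq$. Then $N$ is even and $K\le N\le n^3$. On $N$ vertices, the packer therefore has ratio at most $t$ and cost at most $W$.

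One *attempt* consists of the following steps.

**Step 1: Choose origins.** For each $e\in\{1,\dots,3N/2\}$ independently, the PRAM chooses a uniform level-$j$ terminal $a_e$.

- With probability $1-p$, it sets $b_e=a_e$ and calls $e$ *genuine*.
- Otherwise, it chooses $b_e$ uniformly among the $j$ hypercube neighbors of $a_e$, and calls $e$ *planted for* $\{a_e,b_e\}$.

**Step 2: Run hops.** For every $e$, start one hop from $a_e$ and one from $b_e$, all independently. Report their ends to the PRAM. Abandon the attempt if more than $4K$ hops start at a terminal, more than $8K$ end at a terminal, or the width exceeds $16K$. A violation is detected where it occurs and announced over the BFS tree.

**Step 3: Form a cubic graph.** Sort the $3N$ hops by their ends, breaking ties by independent uniform priorities from $\{1,\dots,n^{10}\}$. Divide the sorted list into consecutive triples. These triples, numbered in order, are the vertices of a multigraph $H$. Edge $e$ joins the triples containing its two hops. Abandon the attempt if two priorities coincide or $H$ is not simple.

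Call a vertex of $H$ *pure* if its three hops have the same end. The end changes at most $q-1$ times along the sorted list, so fewer than $q$ vertices are impure.

**Step 4: Pack cycles.** Run the packer on $H$, giving it only the sorted adjacency lists. Check that its output is a family of edge-disjoint cycles, and abandon the attempt otherwise. An output cycle is *usable* if it has length at most $2t$ and all its vertices are pure.

**Step 5: Select cycles.** A usable cycle *serves* a hypercube edge $\{a,b\}$ if one of its edges is planted for $\{a,b\}$ and all its other edges are genuine. The attempt *succeeds* if every edge of the $j$-dimensional hypercube is served. In that case, select one serving cycle for each.

**Lemma 5.1.** *After a successful attempt, level $j$ can be wired by sending $O(K)$ words from the PRAM to each terminal.*

*Proof.* Let $v_1,\dots,v_\lambda$ be the cycle selected for $\{a,b\}$. Name its vertices so that $v_\lambda v_1$ is the planted edge and its hop from $a$ belongs to $v_1$. Let $x_i$ be the common end of the hops of $v_i$. Let $o_i$ be the common origin of the two hops of the genuine edge $v_iv_{i+1}$. Drawing hops as arrows, we obtain the chain
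$$a\to x_1\leftarrow o_1\to x_2\leftarrow o_2\to\cdots\leftarrow o_{\lambda-1}\to x_\lambda\leftarrow b .$$
It has $2\lambda\le4t$ hops. The selected cycles are distinct and edge-disjoint, so each hop belongs to at most one chain.

The PRAM tells each terminal which of its $O(K)$ hops are consecutive in a chain. It also tells it the first hop of the chain to each hypercube neighbor.

Read from either end, a chain alternates between forward and backward hops, starting forward. A hypercube round therefore takes at most $4t$ alternating phases. In each phase, every hop carries at most one word. The width is at most $16K$, so each phase takes $O(\tau K)$ rounds. The total is at most $R$, independently of $j$. ∎

### 5.2 The Success Probability

**Lemma 5.2.** *An attempt succeeds with probability at least $1/(9t)$.*

*Proof.* We first analyze an *ideal attempt*. Here the $3N$ ends are independent uniform terminals, independent of Step 1. The priorities are uniform real numbers, and the load checks of Step 2 are omitted.

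The pairs (end, priority) are independent and identically distributed, so the sorted order is a uniform permutation of the hops. Hence $H$ has exactly the distribution of the configuration model. By Fact 2.3, it is simple with probability at least $1/8$, and is then a uniformly random cubic graph. So with probability at least $1/(8t)$, Step 4 produces at least $N/t$ edge-disjoint cycles.

Fix ends, priorities, and coins of the packer for which this happens. Edge-disjoint cycles in a cubic graph are vertex-disjoint. Thus at most $N/(2t)$ of the cycles are longer than $2t$. Fewer than $q=N/K\le N/(4t)$ of them contain an impure vertex. At least $N/(4t)$ cycles are therefore usable.

Everything fixed so far is independent of Step 1. The pairs $(a_e,b_e)$ thus remain independent, with their original distribution.

Fix a hypercube edge $\{a,b\}$. A given edge of $H$ is planted for it with probability $2p/(jq)$. Designate one edge of each usable cycle. The cycle serves $\{a,b\}$ if the designated edge is planted for $\{a,b\}$ and the others are genuine. This has probability at least
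$$\frac{2p}{jq}(1-p)^{2t}\ \ge\ \frac{p}{jq}\ =\ \frac1{4tjq}.$$
These events are independent for different cycles, since the cycles share no edges. So $\{a,b\}$ is unserved with probability at most
$$\exp\Big(-\frac{N}{4t}\cdot\frac1{4tjq}\Big)=\exp\Big(-\frac{K}{16t^2j}\Big)\le n^{-4}.$$
The hypercube has $O(n^2\log n)$ edges. By a union bound, the ideal attempt succeeds with probability at least $(1-o(1))/(8t)$.

Now consider the real attempt, regarding all its random choices as made even if it is abandoned. Apply Lemma 4.2(1) for each outcome of Step 1. It shows that the joint distribution of origins and ends is within $3N\cdot n^{-10}\le3n^{-7}$ of the ideal one. Two priorities coincide with probability $O(N^2n^{-10})=O(n^{-4})$. Apart from the load checks, the two attempts can thus be coupled to agree with probability $1-O(n^{-4})$.

Each of $a_e$ and $b_e$ is uniform. For a terminal $x$, the number of indices with $a_e=x$ is binomial with mean $3K/2$, and so is the number with $b_e=x$. With probability $1-n^{-\omega(1)}$, all these counts are at most $2K$. By Lemma 4.2(2) with $L=4K$, the other load checks then pass with probability $1-n^{-\omega(1)}$.

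The real success probability is therefore at least $(1-o(1))/(8t)-O(n^{-4})\ge1/(9t)$. ∎

### 5.3 The Analysis of Round Complexity

**Preprocessing Time.** An attempt uses $\tilde O(W)$ PRAM steps. Each of the $q/2$ terminals of level $j-1$ holds $\tilde O(KW)$ processors and cells. By Fact 2.5, these steps take
$$\tilde O(KW^2R)=\tilde O(\tau t^5W^2)$$
rounds. Running the hops and exchanging data between the two levels adds $O(\tau K)$ rounds.

The PRAM can tell whether an attempt succeeded. By Lemma 5.2, $O(t\log n)$ independent attempts per level suffice with high probability. Over all $J$ levels, preprocessing takes $\tilde O(\phi^{-2}t^6W^2)$ rounds.

**Query Time.** Once level $J$ is wired, Property 4.1(3) and Fact 2.5 give the following.

**Lemma 5.3.** *For $L\le n^{O(1)}$, the network can simulate a PRAM with $L2^J$ processors and cells, of which each vertex $v$ holds a consecutive block of at least $L\deg(v)$. Each step takes $\tilde O(L\phi^{-2}t^3)$ rounds, deterministically.*

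To answer a routing query, each vertex writes its tokens into its cells. It also writes a directory entry with its identifier and the address of $\deg(v)$ free cells that it holds. The PRAM sorts the tokens by destination together with the directory entries. Prefix computations give each token its destination's address and its rank among the tokens with that destination. The token is then written to the corresponding cell.

This takes polylogarithmically many steps with $L=\operatorname{polylog}(n)$, and tokens are only copied and forwarded. Theorem 1.3 follows. ∎

## 6 Solving the Other Problems

Assume (c) of Theorem 1.2. Admissibility gives $T(n^3)\le T(n)^{O(1)}$. Hence Theorem 1.3 and Lemma 5.3 apply with preprocessing and simulation overhead $\phi^{-2}T(n)^{O(1)}$. Let the integer $\rho=\phi^{-2}T(n)^{O(1)}$ bound the time of a routing query.

The traces of the tokens in one query have length at most $\rho$, and each edge is on $O(\rho)$ of them. The vertices can mark all these traces in $O(\rho^2)$ rounds by following them back from the destinations.

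### 6.1 Sorting, MST, Part-wise Minimum, and Shortcuts

For the first three problems, simulate the standard comparison-based PRAM algorithms by Lemma 5.3, as in [GL18].

For shortcuts, sort the vertices by part and arrange each part as a balanced binary tree. Using two routing queries, send a token from every child to its parent. Let $F_i$ be the union of the traces belonging to part $i$. Then $G[S_i]\cup F_i$ has diameter $O(\rho\log n)$, and each edge is in $O(\rho)$ of the $F_i$.

### 6.2 Cycle Packing and Short Cycle Decomposition

**Lemma 6.1.** *Assume (c). In a preprocessed $\phi$-expander with $n'\le n$ vertices and $m$ edges, one can find $\Omega((m-n'+1)/\rho^3)$ edge-disjoint cycles of length $O(\rho)$, with high probability, in $\operatorname{poly}(\rho,\log n)$ rounds.*

*Proof.* Set aside each BFS tree edge whose subtree contains an odd number of odd-degree vertices. At least $m-n'+1$ edges remain, and they form a graph with even degrees. Pairing up the remaining edges at every vertex decomposes them into closed trails.

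Let $\ell=\rho+1$. Keep closed trails shorter than $\ell$ whole. Using list ranking, cut the others into pieces of exactly $\ell$ edges, discarding less than half of each. There are at least $(m-n'+1)/(2\ell)$ whole trails and pieces in total.

Route a token in $G$ from the first vertex of each piece to its last vertex. This is a valid query because the pieces are edge-disjoint. Every trace is shorter than its piece. By Lemma 2.6, each piece together with its trace contains a cycle, and so does each whole trail. Apply Lemma 2.7 with $s,c=O(\rho)$, simulating the PRAM by Lemma 5.3. ∎

Every cycle contains a non-tree edge, so no packing has more than $m-n'+1$ cycles. Lemma 6.1 is therefore an $O(\rho^3)$-approximation for Problem 6.

For Problem 7, repeat the following on the graph of uncovered edges. Apply Fact 2.2, preprocess all resulting components in parallel, and remove the cycles found by Lemma 6.1. Here $\phi=1/\operatorname{polylog}(n)$, so $\rho=T^{O(1)}$. Every component uses the global bound $n$, so all of them succeed with high probability.

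Suppose $m'\ge4n$ edges are uncovered. If component $C$ has $m_C$ edges and $n_C$ vertices, then
$$\sum_C(m_C-n_C+1)\ \ge\ \tfrac34m'-n\ \ge\ m'/2 .$$
One iteration thus covers an $\Omega(\rho^{-3})$ fraction of the uncovered edges. After $O(\rho^3\log n)$ iterations, fewer than $4n$ remain.

*Proof of Theorem 1.2.* Theorem 3.1 and admissibility show that (a) implies (c). Theorem 1.3 and this section show that (c) implies (b). Finally, (a) is a special case of (b). ∎

### 6.3 The Sequential Equivalence

*Proof of Theorem 1.6.* For polylogarithmic $r$, each reduction in Section 3 consists of at most one run of the given algorithm and $\tilde O(N)$ further operations. Hence (ii) implies (i), with the returned paths in place of the traces, and (iii) implies (i). A distributed algorithm with polylogarithmic complexity and polylogarithmic computation per vertex can be simulated on $H$ or $H^+$ in $\tilde O(N)$ time. So it also implies (i).

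Conversely, assume (i), and let $G$ have conductance $1/\operatorname{polylog}(n)$. Run the attempts of Section 5.1 directly at level $J$, with a sequential machine in place of the PRAM. An attempt uses $\tilde O(m)$ hops of polylogarithmic length and one call to the algorithm of (i). Lemma 5.2 applies unchanged. In $\tilde O(m)$ time we therefore obtain, with high probability, paths of polylogarithmic length and congestion for all hypercube edges. Simulating a query and taking its traces gives routing paths of polylogarithmic length and congestion in $\tilde O(m)$ time. This proves (ii).

Using these paths in Section 6.2, together with the sequential version of Fact 2.2, proves (iii). ∎
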